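\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\md}{d_{\mathsf m}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Amp}{\mathsf{Amp}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}

\title{Robust Conjunction of Limit-Average Specifications:\\
Decidability and a \L ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a system almost satisfies each of several specifications, does it almost
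satisfy their conjunction? We study this question for the limit-average
refinement distance, for finite implementations and finite non-deterministic
acceptance automata whose labels either form a finite set or carry rational
intervals in a bounded range. For given specifications there are only two
possibilities. Either, for small $\delta$, every system within $\delta$ of each
specification is within $O(\delta^\alpha)$ of their conjunction, for some
$\alpha>0$; or there are systems arbitrarily close to each specification which
stay a fixed distance away from the conjunction. Which case holds is decidable
in elementary time. For every positive integer $h$, some pair of
specifications has error of exact order $\delta^{1/h}$. The main tool is an
amplification theorem for two-player games on min-plus matrices with entries
$0$, $1$ and $\infty$. It turns a nearly linear gain on one long horizon into
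a linear gain on all long horizons.
\end{abstract}

\section{Introduction}

A system is seldom described by a single specification. Requirements on
timing, energy and functionality are written separately, and the system has to
meet their conjunction. In a Boolean specification theory, nothing is lost by
checking them one at a time. In a quantitative theory, satisfaction is
replaced by a distance. One would then like to know that a system which is
close to every requirement is also close to their conjunction.

As an example, take a device whose actions carry their energy consumption, and
measure deviations by their long-run average. If one specification keeps the
consumption of each step in $[0,2]$ and another keeps it in $[1,3]$, then the
distance to the conjunction is at most the sum of the two distances. Now let
$\cS_1$ say instead that every \textsf{work} step consumes as much as the
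initial \textsf{start} step, and let $\cS_2$ say that \textsf{start} consumes
$0$. A device which always consumes $1$ satisfies $\cS_1$ and violates $\cS_2$
only once, so it has distance $0$ to both. The conjunction demands consumption
$0$ forever, and it is at distance $1$.

\paragraph{Robustness.}
Fahrenberg, K\v{r}et\'{\i}nsk\'y, Legay and Traonouez~\cite{FKLT} develop a
quantitative theory of disjunctive modal transition systems, acceptance
automata and the modal $\nu$-calculus. They give a modulus of continuity for
structural composition. For conjunction they only bound the distance from
below, and they exhibit a system at distance $1$ from two specifications and
at distance $\infty$ from their conjunction. A similar obstruction was found
earlier for weighted modal transition systems~\cite{BFJLLT}.

Hence no bound can hold for all specifications. This leaves the question which
a designer actually faces. Is \emph{this} conjunction robust, in the sense
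that sufficiently small errors on the conjuncts force a small error on the
conjunction? If so, how small do they have to be?

\paragraph{Non-determinism.}
For non-deterministic specifications, the question involves comparing all
possible resolutions of their choices over all implementations. Exact
comparisons of this kind are undecidable already for limit-average automata on
words~\cite{DDGRT}. An approximate comparison does not settle it either,
because robustness asks whether a limit is exactly zero. Moreover,
implementations branch, so that the underlying combinatorial problem concerns
games rather than words.

\paragraph{Our contribution.}
We answer both questions for the limit-average distance and finite
implementations. Labels may range over a finite set, or carry rational
intervals in a bounded range.
\begin{itemize}
\item It is decidable in elementary time whether a conjunction of
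  non-deterministic specifications is robust
  (Theorems~\ref{th:main} and~\ref{th:intervals}).
\item Every robust conjunction obeys a power law: errors of at most $\delta$
  on the conjuncts give an error $O(\delta^\alpha)$ on the conjunction, for a
  computable $\alpha>0$. Slower rates, such as $1/\log(1/\delta)$, never
  occur. This is an analogue of the \L ojasiewicz inequality of real
  geometry~\cite{Loj}. The exponent we compute need not be the best one.
\item No exponent serves all robust conjunctions: each rate
  $\Theta(\delta^{1/h})$ occurs (Theorem~\ref{th:sharp}).
\end{itemize}
The first two results hold with an arbitrary target specification in place of
the conjunction. They rest on a theorem about games on min-plus matrices
(Theorem~\ref{th:amp}), which does not mention specifications.

\paragraph{Further related work.}
Bounds for the conjunction of modal transition systems, under assumptions on
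labels and determinism, are given in~\cite{FL}. Limit-average simulation
distances are studied in~\cite{CHR}.

The closest technical results concern words. Colcombet and Daviaud~\cite{CD}
compare distance automata up to any prescribed relative error, and show that
domination between such automata is always affine. Their algorithm yields
approximations of the tropical joint spectral radius~\cite{DGM}.
Simon~\cite{Simon} found distance automata with fractional growth exponents,
and the nested blocks in our Theorem~\ref{th:sharp} adapt his idea. Growth
exponents of max-plus automata are computed in~\cite{CDZ}. For two players,
mean-payoff games with partial observation are undecidable~\cite{DDGRT}, and
decidable subclasses are identified in~\cite{HPPR}. Stability under sparse
errors has also been studied for tilings~\cite{GS}. We are not aware of an
earlier decision procedure, or a general error bound, for robust conjunction
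of non-deterministic limit-average specifications.

Our induction borrows two classical devices. It removes states one at a time,
as in~\cite{MY}, and it treats quantities which are very far apart as
independent, in the spirit of~\cite{Rackoff}.

\section{Specifications and Distances}

\subsection{Acceptance automata}

Let $\Sigma$ be a set of labels and $\Gamma\subseteq\Sigma$ the set of
implementation labels. Both are finite, except in
Section~\ref{se:intervals}. We fix a \emph{label distance}
$d:\Gamma\times\Sigma\to\mathbb Q_{\ge0}\cup\{\infty\}$. Let $\wmin$ and
$\wmax$ be its least and greatest positive finite values, or $1$ if it has
none.

An \emph{implementation} $\cI$ is a finite transition system over $\Gamma$
with an initial state $s^0$. A \emph{specification} is a non-deterministic
acceptance automaton $\cS=(S,S^0,\Tran)$, where $S$ is finite,
$S^0\subseteq S$, and $\Tran(t)\subseteq 2^{\Sigma\times S}$ lists the
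admissible sets of transitions at $t$. Disjunctive modal transition systems
and $\nu$-calculus expressions can be translated to this form without changing
distances~\cite{FKLT}. Conjunction is the greatest lower bound for modal
refinement, and it can be constructed effectively~\cite{BDFKL,FKLT}.

\subsection{Limit-average distance}

For a state $s$ of $\cI$ and a state $t$ of $\cS$, put $V_0(s,t)=0$ and
\[
V_{n+1}(s,t)=\min_{M\in\Tran(t)}\max
\begin{cases}
\displaystyle\max_{s\xrightarrow{a}s'}\ \min_{(b,t')\in M}\
  d(a,b)+V_n(s',t'),\\[2ex]
\displaystyle\max_{(b,t')\in M}\ \min_{s\xrightarrow{a}s'}\
  d(a,b)+V_n(s',t'),
\end{cases}
\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$. The limit-average instance
of the refinement distance of~\cite{FKLT} is
\[
\md(\cI,\cS)=\liminf_{n\to\infty}\ \min_{t^0\in S^0}\ V_n(s^0,t^0)/n .
\]

The number $V_n(s,t)$ is the value of $n$ rounds of the following
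\emph{distance game}. At position $(s,t)$, Prover chooses $M\in\Tran(t)$.
Refuter challenges with a transition of $s$ or an element of $M$, and Prover
answers with an object of the other kind. This matches some
$s\xrightarrow{a}s'$ with some $(b,t')$. The weight $d(a,b)$, which must be
finite, is charged to Prover, and the game continues at $(s',t')$. A stuck
Prover pays $\infty$. If Refuter is stuck, nothing more is paid.

\begin{proposition}[\cite{EM,ZP}]\label{pr:mpg}
The sequence $V_n(s,t)/n$ converges in $[0,\infty]$. Both players have
positional strategies with the following properties, for some constant $B$.
\begin{enumerate}
\item From a position with limit at most $\delta<\infty$, Prover is never
  stuck, and any $n$ consecutive rounds weigh at most $\delta n+B$.
\item From a position with limit at least $\rho$, where $0<\rho\le\wmax$,
  Refuter is never stuck, and any $n$ consecutive rounds weigh at least
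  $\rho n-B$.
\end{enumerate}
\end{proposition}

This is positional determinacy of mean-payoff games. To apply it, represent a
stuck Refuter by a loop of weight $0$, and let Refuter use an attractor
strategy wherever he can force Prover to get stuck.

\subsection{Moduli of robustness}

\begin{definition}
For specifications $\cS_1,\dots,\cS_k$, $k\ge1$, and $\cT$, the \emph{modulus}
is
\[
\omega(\delta)=\sup\{\md(\cI,\cT)\mid \md(\cI,\cS_i)\le\delta
\text{ for all } i\},
\]
where $\sup\emptyset=0$. The conjunction of $\cS_1,\dots,\cS_k$ is
\emph{robust} if $\lim_{\delta\to0}\omega(\delta)=0$ for
$\cT=\cS_1\land\dots\land\cS_k$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\Sigma$ be finite. From $d$, $\cS_1,\dots,\cS_k$ and $\cT$ one can
compute positive rationals $\delta_0,\Lambda,\varepsilon$ and a positive
integer $\kappa$ such that exactly one of the following holds.
\begin{enumerate}
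\item $\omega(\delta)\le\Lambda\,\delta^{1/\kappa}$ for all
  $0\le\delta\le\delta_0$.
\item For every integer $L\ge1$ there is an implementation $\cI_L$ with
  $\md(\cI_L,\cS_i)\le\Lambda/L$ for all $i$ and
  $\md(\cI_L,\cT)\ge\varepsilon$.
\end{enumerate}
Computing the constants and deciding which case holds takes elementary time.
\end{theorem}

The next section develops the tool for the proof, which is completed in
Section~\ref{se:robust}.

\section{Register Games}

\subsection{Plans and amplification}

\begin{definition}
A \emph{register game} $G$ has a finite set $Q$ of states. Each state $q$ has
a set $R_q$ of at most $r$ coloured \emph{registers}, where $r\ge1$, and a
finite, possibly empty, set of \emph{moves}. A move is a finite non-empty set
of \emph{edges}. An edge from $q$ has a target $q'$ and a matrix
$\mu:R_q\times R_{q'}\to\{0,1,\infty\}$. We call $p$ a \emph{predecessor} of
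$p'$ if $\mu(p,p')<\infty$. Every $p'\in R_{q'}$ must have a predecessor, and
all its predecessors must have its colour.
\end{definition}

In each step, Eve chooses a move and Adam chooses one of its edges. A
\emph{plan} from $q$ is a finite strategy tree for Eve: the root has state
$q$, and each inner node carries a move and has one child for each edge of
that move. We write $q_v$ for the state of node $v$. A \emph{run} along a path
of edges is a sequence of registers, each a predecessor of the next. Its
\emph{weight} is the sum of the corresponding matrix entries. All registers of
a run have the same colour.

A plan is \emph{valued} once its root is given a vector $x:R_q\to\mathbb R$.
Every node $v$ then receives a vector $x_v$ through the update
\[
x'(p')=\min_p\big(x(p)+\mu(p,p')\big).
\]
The \emph{spread} of $v$ is the greatest difference in $x_v$ between registers
of the same colour ($0$ if there are no registers). For $z$ below $v$ and
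$g\ge0$, put
\[
N^g(v,z)=\{(p,p')\mid x_z(p')\le x_v(p)+g\}.
\]
Composing relations from left to right, we have
\begin{equation}\label{eq:comp}
N^g(u,v)\circ N^{g'}(v,z)\subseteq N^{g+g'}(u,z).
\end{equation}

\begin{definition}
A path \emph{meets $(q',N)$ at level $L$} if it ends in $q'$ and every run
along it of weight less than $L$ has its pair of endpoints in $N$.

A valued plan $\sigma$ with root $v$ is \emph{$(g,C)$-amplifiable} if, for
every integer $L\ge1$, there is a plan from $q_v$ of depth at most $CL$ each
of whose branches meets $(q_z,N^g(v,z))$ at level $L$ for some leaf $z$ of
$\sigma$.
\end{definition}

Thus every gain of more than $g$ in $\sigma$ can be replaced by a gain of $L$
in time $CL$. Weights are non-negative, so if two consecutive paths meet
$(q',N)$ and $(q'',N')$ at level $L$, their concatenation meets
$(q'',N\circ N')$ at level $L$. We put
\[
m_0=\max(5,2r),\qquad K=|Q|\,2^{r^2}.
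\]

\begin{theorem}[Amplification]\label{th:amp}
For every register game one can compute positive integers $C$ and $\kappa$,
elementary in $|Q|$ and $r$, such that for all integers $m\ge m_0$ and
$n\ge m^\kappa$, every valued plan of depth at most $n$ is
$(n/m,C)$-amplifiable.
\end{theorem}

It is essential that $C$ does not depend on $m$. The given plan may gain at a
rate as low as about $n^{-1/\kappa}$, whereas the new plans gain at the fixed
rate $1/C$.

We begin with a lemma which bounds the number of plans that have to be played
in succession. Cutting a plan at some of its inner nodes divides it into
smaller plans, which we call \emph{pieces}.

\begin{lemma}\label{le:short}
Fix $L$, and let a plan $\sigma$ be cut into pieces. Suppose that each piece,
with root $v$, comes with relations $N(v,z)$ for its leaves $z$, and with a
plan $\pi_v$ from $q_v$ each of whose branches meets some $(q_z,N(v,z))$ at
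level $L$. For a leaf $z$ of $\sigma$, let $N_z$ be the composite of the
relations on the way to $z$.

Then there is a plan from the root state of $\sigma$ in which every branch
consists of at most $K$ branches of plans $\pi_v$ and meets $(q_z,N_z)$ at
level $L$ for some leaf $z$ of $\sigma$.
\end{lemma}

\begin{proof}
Define $N_v$ in the same way for roots $v$ of pieces, and call $(q_v,N_v)$ the
type of $v$. There are at most $K$ types. Eve keeps a pointer $v$ into
$\sigma$ such that her play so far meets the type of $v$ at level $L$. She
first moves the pointer to a deepest node of that type. If this is a leaf of
$\sigma$, she stops. Otherwise she plays $\pi_v$, moves the pointer to the
corresponding leaf of the piece, and repeats. The nodes at which she plays
have increasing depth, and each is deepest of its type. Hence their types are
distinct.
\end{proof}

In particular, by~\eqref{eq:comp}, if all pieces are $(g,C)$-amplifiable and
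no branch passes through more than $j$ of them, then $\sigma$ is
$(jg,KC)$-amplifiable.

We prove Theorem~\ref{th:amp} through a family of restricted statements. For
$c\ge0$ and $Z\subseteq Q$, let $\Amp(G,c,Z)$ assert that constants $C,\kappa$
as in the theorem exist for those valued plans in which
\begin{itemize}
\item every inner node has registers of at least $c$ colours, and
\item every inner node with state in $Z$ has spread greater than $n/m$.
\end{itemize}

\subsection{Separating registers}

If the spread is always large, then some colour can be split. Define a game
$G'$ with states $(q,\lambda)$, where $\lambda:R_q\to\{1,\dots,r\}$ assigns a
\emph{layer} to each register. The colour of a register in $G'$ is the pair of
its old colour and its layer. Moves are those of $G$. An edge with matrix
$\mu$ updates the layers by
\[
\lambda'(p')=\min\{\lambda(p)\mid \mu(p,p')<\infty\},
\]
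and in $G'$ its entries with $\lambda(p)\ne\lambda'(p')$ are replaced by
$\infty$.

\begin{lemma}\label{le:split}
If $\Amp(G',c+1,\emptyset)$ holds with constants $C',\kappa'$, then
$\Amp(G,c,Q)$ holds with $C=KC'$ and $\kappa=2\kappa'+2$.
\end{lemma}

\begin{proof}
Let $\sigma,m,n$ be as in $\Amp(G,c,Q)$, and put
$\tau=\lfloor n/(rm)\rfloor$. As $m\ge2r$, we have
$\tau\ge n/m^2\ge(2m)^{\kappa'}$. Cut $\sigma$ every $\tau$ steps. A branch
passes through at most $2n/\tau$ pieces, so by Lemma~\ref{le:short} it is
enough to show that each piece is $(\tau/(2m),C')$-amplifiable.

Let $v$ be the root of a piece. Within each colour, sort the registers by
$x_v$, and begin a new layer whenever two consecutive values differ by more
than $\tau$. Fix a colour, and let $l_j$ and $u_j$ be the least and greatest
value in its layer $j$. Then
\[
u_j-l_j\le(r-1)\tau,\qquad l_{j+1}>u_j+\tau .
\]
Update the layers along the piece as in $G'$. A register of layer $j$ has a
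predecessor in layer $j$ and none in a lower layer. By induction, its value
after $t\le\tau$ steps lies in $[l_j,u_j+t]$. It follows that the minimum
which defines this value is attained in layer $j$. So the piece has the same
vectors in $G'$ as in $G$.

Values in one layer differ by at most $r\tau\le n/m$. Every inner node has
greater spread, so one of its colours occupies two layers. In $G'$, the node
therefore has at least $c+1$ colours. The hypothesis, with parameters $2m$ and
$\tau$, shows that the piece is $(\tau/(2m),C')$-amplifiable in $G'$.

We use the resulting plans in $G$. Consider a branch associated with the leaf
$z$, and a $G$-run along it from $p$ to $p'$. The final layers of the branch
are those of $z$, and layers do not increase along the run. If they are
constant, the run is a $G'$-run and is already accounted for. Otherwise $p'$
lies in a layer $j$ below that of $p$. Then $x_z(p')\le u_j+\tau<x_v(p)$, so
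$(p,p')\in N^0(v,z)$.
\end{proof}

\subsection{Removing a state}

We now drop the assumption on the spread at one state $q$. Visits to $q$ with
small spread divide a plan into excursions. We first amplify a single
excursion, whose length Adam may control, and then repeat excursions.

\begin{lemma}\label{le:state}
Let $q\notin Z$. If $\Amp(G,c,Z\cup\{q\})$ holds with constants $C',\kappa'$,
then $\Amp(G,c,Z)$ holds with
\[
\kappa=6\kappa'+3K+3,\qquad C=C'+(2r+1)D,\qquad
\text{where } D=K+2(\kappa+3)C'.
\]
\end{lemma}

\begin{proof}
Let $\sigma,m,n$ be as in $\Amp(G,c,Z)$. Increasing $m$ weakens the assumption
on $\sigma$ and strengthens the conclusion. We may thus take
$m=\lfloor n^{1/\kappa}\rfloor$, so that $m^\kappa\le n<m^{2\kappa}$. Put
$\theta=m^{-2}$.

\smallskip\noindent\emph{Anchors.}
On each branch, the \emph{first anchor} is the first inner node with state $q$
and spread at most $\theta n$, if there is one. Given an anchor $v$, write
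$t(w)$ for the distance from $v$ to a node $w$ below it. The next anchor on a
branch is the first inner node $w\ne v$ below $v$ with state $q$ and spread at
most $\theta t(w)$. The \emph{excursion} $E_v$ is the piece from $v$ to the
next anchors. Its leaves are either leaves of $\sigma$ or anchors, and we call
the latter \emph{returns}. Since $n/m\ge\theta n$,
\begin{equation}\label{eq:wide}
\text{each inner node $w\ne v$ of $E_v$ with state in $Z\cup\{q\}$ has spread
$>\theta t(w)$.}
\end{equation}
Let $\tp_v(\gamma)$ be the greatest value in $x_v$ of colour $\gamma$. For a
register $p$ of colour $\gamma$ at $w$, put $y_w(p)=x_w(p)-\tp_v(\gamma)$.
Finite matrix entries are at most $1$, so $y_w(p)\le t(w)$.

\smallskip\noindent\emph{Claim.}
For every anchor $v$ and every $L\ge1$ there is a plan from $q$ in which each
branch can be labelled with a leaf $z$ of $E_v$ and an integer
$1\le\ell\le L$, such that
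\begin{enumerate}
\item[(a)] the branch ends in $q_z$ and has length at most $D\ell$;
\item[(b)] every run along it of weight less than $\ell$ ends in a register
  $p$ with $y_z(p)\le\theta t(z)$;
\item[(c)] $\ell=L$ or $t(z)\le\theta n$.
\end{enumerate}

\noindent\emph{Proof of the claim.}
Put $\tau_j=m^{6\kappa'+3j}$ for $j\ge0$. A \emph{checkpoint of index $j$} is
an inner node $w$ of $E_v$ with $t(w)=\tau_j$. Its \emph{low set} is
\[
O_w=\{p\mid y_w(p)\le\theta\tau_j/2\}.
\]
Eve keeps a checkpoint $w$ and a level $\ell$, with the invariant that her
play has reached $q_w$ and that all runs along it of weight less than $\ell$
end in $O_w$.

To start, cut the first $\tau_0$ steps of $E_v$ into single moves. Apply
Lemma~\ref{le:short} at level $1$, with each move as its own plan and with the
zero entries of the matrices as relations. In at most $K$ steps, Eve reaches
the state of some leaf of this initial part. The endpoints of any run of
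weight $0$ along her play are also joined by a run of weight $0$ from $v$ to
that leaf, so the run ends in a register with $y\le0$. Put $\ell=1$. If the
node reached is a leaf of $E_v$, she stops. Otherwise it is a checkpoint of
index $0$, and the invariant holds.

Suppose now that Eve is at a checkpoint $w$ of index $j$. Consider the part of
$E_v$ below $w$, up to distance $\tau_{j+1}$ from $v$. We have
$\tau_{j+1}\ge(m^6)^{\kappa'}$ and $\tau_{j+1}/m^6\le\theta\tau_j/2$.
By~\eqref{eq:wide}, the hypothesis applies to this part with parameters $m^6$
and $\tau_{j+1}$. The part is therefore $(\theta\tau_j/2,C')$-amplifiable. Eve
plays the corresponding plan at level $\ell'=\min(2\ell,L)$. We call this a
\emph{stage}. It can end in two ways.
\begin{itemize}
\item The associated node is a leaf $z$ of $E_v$. Eve stops with label
  $(z,\ell)$. A run of weight less than $\ell$ enters the stage in $O_w$, so
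  it ends in a register with $y_z\le\theta\tau_j\le\theta t(z)$. This
  proves~(b).
\item The associated node is a checkpoint $w'$ of index $j+1$. All registers
  have $y_w\le\tau_j$. Hence a run of weight less than $\ell'$ ends in a
  register with $y_{w'}\le2\tau_j\le\theta\tau_{j+1}/2$, and the invariant
  holds for $w'$ and $\ell'$. If $\ell'<L$ and an earlier checkpoint on the
  path from $v$ to $w'$ has the same state and low set as $w'$, then Eve moves
  her pointer back to that checkpoint. This preserves the invariant.
\end{itemize}

While $\ell<L$, the checkpoints between $v$ and the pointer have distinct
pairs of state and low set, so the pointer has index less than $K$. If Eve
stops with $\ell<L$, then $t(z)\le\tau_K=m^{\kappa-3}\le\theta n$. This
proves~(c).

Once $\ell=L$, the pointer never moves back. As $n<m^{2\kappa}$, at most
$\kappa+1$ stages are played at level $L$. The levels of the other stages are
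distinct powers of two. No level exceeds $2\ell$, where $\ell$ is the final
label. The play thus has length at most
$K+C'(4\ell+2(\kappa+1)\ell)\le D\ell$. This proves~(a) and the claim.

\smallskip\noindent\emph{Repeating excursions.}
Let $v_0$ be a first anchor. We show that the subtree of $\sigma$ at $v_0$ is
$(4\theta n,(2r+1)D)$-amplifiable. Fix $L$.

Say that a return $z$ of $E_v$ \emph{lifts} the colour $\gamma$ if
$y_z(p)>\theta t(z)$ for all $p\in R_q$ of that colour. The spread of $z$ is
at most $\theta t(z)$. Hence, if $z$ does not lift $\gamma$, then
\begin{equation}\label{eq:nolift}
\tp_z(\gamma)\le\tp_v(\gamma)+2\theta t(z).
\end{equation}
Eve keeps a pointer $v$ to an anchor, initially $v_0$. She also keeps an
account, initially $0$, for each colour of $R_q$. A colour is \emph{finished}
when its account is at least $L$. She repeats the following.
\begin{itemize}
\item If some return of $E_v$ lifts no unfinished colour, she moves the
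  pointer to that return, without playing.
\item Otherwise she plays the plan of the claim for $v$ and $L$, and obtains a
  label $(z,\ell)$. If $z$ is a leaf of $\sigma$, she stops. If $z$ is a
  return, it lifts some unfinished colour $\gamma$. She adds $\ell$ to the
  account of $\gamma$ and leaves the pointer at $v$. The play is again in
  state $q$.
\end{itemize}
The pointer only moves down, and accounts stay below $2L$. So Eve stops, and
by~(a) she does so within $(2r+1)DL$ steps. By~(b), whenever $\ell$ is added
to the account of $\gamma$, every run of colour $\gamma$ has just gained at
least $\ell$.

Let $v$ be the final pointer and $z$ the final leaf. Consider a run of weight
less than $L$ along the whole play, from $p$ to $p'$. Its colour $\gamma$ is
unfinished, so~\eqref{eq:nolift} applies to every move of the pointer. This
gives $\tp_v(\gamma)\le\tp_{v_0}(\gamma)+2\theta n$. Moreover
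$y_z(p')\le\theta n$: this follows from~(b) if $\ell=L$, and from~(c) and
$y_z\le t(z)$ otherwise. As $v_0$ has spread at most $\theta n$, we obtain
$x_z(p')\le x_{v_0}(p)+4\theta n$, as required.

\smallskip\noindent\emph{The whole plan.}
The piece of $\sigma$ above the first anchors is $(\theta n,C')$-amplifiable,
by the hypothesis with parameters $m^2$ and $n$. Concatenating and
using~\eqref{eq:comp}, we see that $\sigma$ is $(5\theta n,C)$-amplifiable.
Finally, $5\theta n\le n/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amp}]
We prove $\Amp(G,c,\emptyset)$, for all games with at most $r$ registers per
state, by downward induction on $c$. For $c=r+1$, the plans concerned have no
inner nodes, and $C=\kappa=1$ will do. For the step, Lemma~\ref{le:split}
gives $\Amp(G,c,Q)$, and $|Q|$ applications of Lemma~\ref{le:state} give
$\Amp(G,c,\emptyset)$. The case $c=0$ is the theorem. The induction visits
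$r+2$ games with at most $|Q|r^{r(r+1)}$ states each, so the stated
recurrences give elementary constants.
\end{proof}

\section{Robust Conjunction}\label{se:robust}

\subsection{From specifications to games}

Fix $\cS_i=(S_i,S_i^0,\Tran_i)$ for $i=1,\dots,k$, and $\cT=(T,T^0,\Tran)$. We
define a register game in which Eve builds an implementation, together with
strategies for Prover against each $\cS_i$ and for Refuter against $\cT$. Adam
follows one branch of this implementation. Put $\sgn0=0$, $\sgn\infty=\infty$,
and $\sgn w=1$ otherwise.

The states are the tuples $(t_1,\dots,t_k,R)$ with $t_i\in S_i$ and
$R\subseteq T$. Such a state is \emph{initial} if $t_i\in S^0_i$ for all $i$
and $R=T^0$. Its registers are the elements of $R$ and a \emph{clock}, all of
one colour. On every edge, the clock is connected only to itself, with
weight~$1$.

An edge from $(t_1,\dots,t_k,R)$ consists of a label $a\in\Gamma$, pairs
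$(b_i,t_i')\in\Sigma\times S_i$ with $d(a,b_i)<\infty$, and a matrix
$\mu:R\times T\to\{0,1,\infty\}$. Its target is $(t_1',\dots,t_k',R')$, where
$R'$ is the set of columns of $\mu$ with a finite entry. The edge is
\emph{costly} if $d(a,b_i)>0$ for some $i$. It \emph{covers} a triple
$(t,b,t')$ if $\mu(t,t')\le\sgn d(a,b)$. A set $X$ of edges is a move if
\begin{enumerate}
\item[(M1)] for each $i$, the set of pairs $(b_i,t_i')$ occurring in $X$
  belongs to $\Tran_i(t_i)$; and
\item[(M2)] for all $t\in R$ and $M\in\Tran(t)$, either some edge of $X$
  covers $(t,b,t')$ for all $(b,t')\in M$, or there is $(b,t')\in M$ such that
  all edges of $X$ cover $(t,b,t')$.
\end{enumerate}
If the empty set satisfies these conditions, we represent it by a single edge
to an extra state $\mathsf{stop}$. This state has only the clock as register
and only a self-loop as move. Neither of these edges is costly.

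Call this game $G$, and let $K$ and $m_0$ be its constants. Let $G^\circ$ be
obtained by redirecting each costly edge to a copy of its target which has no
moves. Let $C$ and $\kappa$ be given by Theorem~\ref{th:amp} for $G^\circ$.

\begin{definition}
An \emph{$(\eta,\rho)$-strategy} is a strategy for Eve in $G$, from an initial
state, which always has a move and satisfies the following for some constant
$B$. Any $t$ consecutive steps of a play contain at most $\eta t+B$ costly
edges, and all runs along them weigh at least $\rho t-B$.

An \emph{$L$-certificate} is a set $W$ of states which contains an initial
state, together with a plan from each state of $W$. Every branch of these
plans must end in $W$, have length at most $KCL$, contain at most $K$ costly
edges, and have only runs of weight at least $L$.
\end{definition}

Because of the clock, the branches of an $L$-certificate have length at least
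$L$.

\begin{lemma}\label{le:tostrategy}
Let $0<\rho\le1$ and $\delta<\infty$. If $\md(\cI,\cS_i)\le\delta$ for all $i$
and $\md(\cI,\cT)\ge\rho\wmax$, then Eve has a
$(k\delta/\wmin,\rho)$-strategy.
\end{lemma}

\begin{proof}
Take the strategies of Proposition~\ref{pr:mpg}: for Prover against $\cS_i$,
from an initial state which attains the distance, and for Refuter against
$\cT$, from all of $T^0$. Eve remembers a state $s$ of $\cI$. In the game
state $(t_1,\dots,t_k,R)$, the positions $(s,t_i)$, and the positions $(s,t)$
with $t\in R$, will be reachable under these strategies. Say that a transition
$f$ of $s$ is \emph{paired} with $(b,t')$ at such a position if some round
consistent with the strategy matches the two.

For every transition $f=(s,a,s')$ and every choice of pairs $(b_i,t_i')$ which
are paired with $f$ at $(s,t_i)$, Eve includes an edge with these data. Its
entry $\mu(t,t')$ is the least $\sgn d(a,b)$ such that $f$ is paired with
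$(b,t')$ at $(s,t)$, and $\infty$ if there is no such $b$.

At $(s,t_i)$, Prover chooses a set $M_i$ and can answer every challenge. So
each transition is paired with an element of $M_i$, and each element of $M_i$
with a transition. This gives~(M1). For $t\in R$ and $M\in\Tran(t)$, Refuter
has a challenge. If it is a transition, the first alternative of~(M2) holds.
If it is an element of $M$, the second holds. When Adam picks an edge, Eve
moves her memory along a transition which produced it.

Until it reaches $\mathsf{stop}$, a play induces for each $i$ a play of
Prover's strategy. A costly edge weighs at least $\wmin$ in one of these. A
run other than the clock induces a play of Refuter's strategy, whose weight is
at most $\wmax$ times that of the run. The bounds now follow from
Proposition~\ref{pr:mpg}, and for the clock from $\rho\le1$.
\end{proof}

\begin{lemma}\label{le:tolts}
An $L$-certificate yields a $(K/L,\,1/(KC))$-strategy. It also yields an
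implementation $\cI$ with $\md(\cI,\cS_i)\le K\wmax/L$ for all $i$ and
$\md(\cI,\cT)\ge\wmin/(KC)$.
\end{lemma}

\begin{proof}
For the strategy, Eve plays the plans one after another. Any $t$ consecutive
steps overlap at most $t/L+2$ branches and contain at least $t/(KCL)-2$
complete ones.

For the implementation, identify each leaf with the root of the plan for its
state. Label each edge with its label $a\in\Gamma$, omit the edges into
$\mathsf{stop}$, and start at the root for the initial state.

Against $\cS_i$, Prover chooses the set given by~(M1) and matches each edge
with its own pair $(b_i,t_i')$. He pays only on costly edges, and at most
$\wmax$ on each. Against $\cT$, Refuter challenges as prescribed by~(M2). He
is never stuck. As long as Prover can answer, the successive states of $\cT$
form a run, and each entry $1$ on this run corresponds to a round of weight at
least $\wmin$. The two bounds follow from the count above.
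\end{proof}

\subsection{The dichotomy}

\begin{lemma}\label{le:boost}
If Eve has an $(m^{-\kappa},3/m)$-strategy for some integer $m\ge m_0$, then
there is an $L$-certificate for every $L\ge1$.
\end{lemma}

\begin{proof}
Put $n=m^\kappa$, and let $W$ be the set of states which the strategy can
visit. For $q\in W$, take a history ending in $q$ and unfold the strategy for
$t$ further steps. Give the resulting plan the zero vector at its root $u$.
Then all values at its leaves are at least $3t/m-B$.

Cut the plan after every costly edge, and whenever a branch of the current
piece reaches length $n$. Each branch passes through at most $2t/n+B+1$
pieces. Choose $t$ so large that
\[
g:=(2t/n+B+1)\,n/m<3t/m-B .
\]
Then $N^g(u,z)=\emptyset$ for all leaves $z$.

Each piece is a plan of $G^\circ$ of depth at most $n$. By
Theorem~\ref{th:amp}, it is $(n/m,C)$-amplifiable in $G^\circ$, and hence in
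$G$ by plans with at most one costly edge on each branch. Now
Lemma~\ref{le:short} and~\eqref{eq:comp} give a plan from $q$ whose branches
have length at most $KCL$, contain at most $K$ costly edges, and meet some
$(q_z,\emptyset)$ at level $L$. Thus they end in $W$ and have no run of weight
less than $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $m_1=\max(m_0,3KC)$, $L_0=Km_1^\kappa$, and
\[
\delta_0=\frac{\wmin}{k\,m_0^\kappa},\qquad
\varepsilon=\frac{\wmin}{KC},\qquad
\Lambda=\wmax\cdot\max\Big(K,\,6,\,\frac{6k}{\wmin}\Big).
\]
The algorithm checks whether an $L_0$-certificate exists. This is a search
through trees of elementary size.

Suppose that one exists. By Lemma~\ref{le:tolts}, Eve has an
$(m_1^{-\kappa},3/m_1)$-strategy. By Lemma~\ref{le:boost}, there are
$L$-certificates for all $L$, and Lemma~\ref{le:tolts} gives case~2.

Suppose that none exists. By Lemma~\ref{le:boost}, there is no
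$(m^{-\kappa},3/m)$-strategy for any $m\ge m_0$. Let $0<\delta\le\delta_0$ and
$m=\lfloor(\wmin/(k\delta))^{1/\kappa}\rfloor$. Then $m\ge m_0$ and
$k\delta/\wmin\le m^{-\kappa}$. By Lemma~\ref{le:tostrategy}, every $\cI$
within $\delta$ of all $\cS_i$ satisfies
\[
\md(\cI,\cT)<3\wmax/m\le6\wmax(k\delta/\wmin)^{1/\kappa}
\le\Lambda\delta^{1/\kappa}.
\]
As $\omega$ is monotone, also $\omega(0)=0$, and we are in case~1.

The two cases exclude each other, because the second implies
$\omega(\delta)\ge\varepsilon$ for all $\delta>0$.
\end{proof}

\begin{corollary}
For a finite label set and the limit-average distance, robustness of a
conjunction is decidable. A conjunction is robust if and only if its modulus
is $O(\delta^\alpha)$, as $\delta\to0$, for some $\alpha>0$. \qed
\end{corollary}

\subsection{Interval labels}\label{se:intervals}

We turn to labels with real weights in a bounded range, which we scale to
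$[0,1]$. Let $U$ be a finite set of actions and $\Gamma=U\times[0,1]$.
Specifications use labels $(u,J)$, where $J\subseteq[0,1]$ is a non-empty
closed interval with rational endpoints. As in~\cite{FKLT}, the distance
$d((u,x),(u',J))$ is the distance from $x$ to $J$ if $u=u'$, and $\infty$
otherwise.

\begin{theorem}\label{th:intervals}
The conclusions of Theorem~\ref{th:main} hold for these interval labels.
\end{theorem}

\begin{proof}
Let $P$ consist of $0$, $1$ and all endpoints which occur in
$\cS_1,\dots,\cS_k,\cT$. Let $\beta$ be the least gap between consecutive
points of $P$. Let $\omega_0$ be the modulus for implementations whose weights
are points of $P$ or midpoints of its gaps. Theorem~\ref{th:main} applies to
$\omega_0$, so it suffices to show
\[
\omega_0(\delta)\le\omega(\delta)\le\tfrac2\beta\,\omega_0(2\delta)+k\delta .
\]
The first inequality is clear.

For the second, let $\cI$ be within $\delta$ of all $\cS_i$, and fix Prover's
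positional strategies. Form their product with $\cI$. As in
Lemma~\ref{le:tostrategy}, it has one transition for each transition of $\cI$
and each choice of pairs $(b_i,t_i')$ paired with it. Let its states also
record the transition by which they were entered. The product is bisimilar to
$\cI$ and hence has the same distances. Each of its transitions, with label
$a=(u,x)$, has an \emph{error} $e=\sum_i d(a,b_i)$. On paths of length $n$,
the errors sum to at most $k\delta n+O(1)$.

We change each weight $x$ to a weight $\hat x$, and write $\hat a$ for the new
label. If $e=0$ and $x\notin P$, let $\hat x$ be the midpoint of the gap which
contains $x$. Then $x$ and $\hat x$ lie in the same specification intervals,
and $\hat x$ is at least $\beta/2$ away from all others. Otherwise, let
$\hat x$ be a point of $P$ nearest to $x$. Then $|x-\hat x|\le e$, and the
distance to each specification interval at most doubles. In both cases,
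\[
d(\hat a,b_i)\le2\,d(a,b_i),\qquad
d(a,b)\le\tfrac2\beta\,d(\hat a,b)+e
\quad\text{for all labels $b$ of $\cT$}.
\]
By the first inequality, the new implementation $\hat\cI$ is within $2\delta$
of each $\cS_i$. By the second, Prover's strategy for $\hat\cI$ against $\cT$
shows that $\md(\cI,\cT)\le\frac2\beta\md(\hat\cI,\cT)+k\delta$.
\end{proof}

\subsection{Exponents}

One might hope that a robust conjunction always has a linear modulus, as in
the first example of the introduction. The next theorem shows that the
exponent has to depend on the specifications. Its proof is in the appendix.

\begin{theorem}\label{th:sharp}
For every integer $h\ge1$ there are two specifications over a finite label set
whose conjunction has modulus $\Theta(\delta^{1/h})$ as $\delta\to0$.
\end{theorem}

\section{Conclusion}

For the limit-average distance, with finite or bounded interval labels, one
can decide whether given requirements may safely be approximated one at a
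time. When they may, a tolerance polynomial in the desired accuracy is enough.
When they may not, a single finite certificate proves it.

Three questions remain. Our proof gives neither the best exponent of a given
conjunction nor the exact complexity of robustness. It also does not cover
assumptions of the form ``$\cI$ composed with a non-deterministic context is
close to $\cS$'', which would be needed for a corresponding result about
quotients.

\section*{Appendix: Proof of Theorem~\ref{th:sharp}}

\noindent\emph{The specifications.}
Let $\Sigma=\Gamma=\{\#,a,b_1,\dots,b_h\}\times\{0,1,2\}$, with the discrete
order. Two labels with the same action are at the distance of their weights.
Labels with different actions are at distance $\infty$.

Define \emph{blocks} of actions by $B_0=\{a\}$ and $B_j=B_{j-1}^+b_j$. Let
$F_j$ be $B_j$ with all weights $0$. Let $P_j$ be $B_j$ with weight $1$ on
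each $a$ and $0$ elsewhere. We call an $a$ of weight $1$ \emph{paid}. Put
\[
T_0=P_0,\qquad
T_j=T_{j-1}^+\,(b_j,0)\ \cup\ F_{j-1}^*\,P_{j-1}\,F_{j-1}^*\,(b_j,0).
\]
Thus a block is either treated recursively, or exactly one of its sub-blocks
is paid.

Take a finite deterministic automaton for the prefixes of $T_h^*$, with all
states accepting. We turn it into a specification $\cT$ which constrains one
path. Add a state $\top$ with $\Tran(\top)=2^{\Gamma\times\{\top\}}$. For the
other states $t$, let $\Tran(t)$ consist of the sets $\{(b,t')\}\cup M$ with
$t\xrightarrow{b}t'$ and $M\subseteq\Gamma\times\{\top\}$.

Prover can follow any infinite path of an implementation together with any
word of the automaton which has the same actions, and answer all other
challenges through $\top$ at no cost. So the mean distance between such a path
and such a word bounds the distance to $\cT$ from above. If the implementation
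has only one path, Refuter forces Prover to follow such a word by always
challenging with $(b,t')$.

For $i=1,2$, take a deterministic automaton for the prefixes of $B_h^*$, with
all states accepting. Give $b_h$ weight $i$ and all other actions weight $0$.
Let $\cH_i$ be the specification whose admissible sets are the single
transitions of this automaton. Finally, let $\cS_i$ have a new initial state
with the two admissible sets
\[
\{((\#,0),t^0)\}\qquad\text{and}\qquad\{((\#,i),h_i^0)\},
\]
where $t^0$ and $h_i^0$ are the initial states of $\cT$ and $\cH_i$.

A common refinement of $\cS_1$ and $\cS_2$ can only use the first set. Their
conjunction is therefore modally equivalent to the specification with that set
alone, and has the same distances. Suppose that $\md(\cI,\cS_i)$ is finite.
Then the initial state of $\cI$ has a non-empty set $X$ of successors, all
reached by the action $\#$, and
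\begin{align*}
\md(\cI,\cS_i)&=\min\Big(\max_{s\in X}\md(s,\cT),\
  \max_{s\in X}\md(s,\cH_i)\Big),\\
\md(\cI,\cS_1\land\cS_2)&=\max_{s\in X}\md(s,\cT).
\end{align*}

\smallskip\noindent\emph{Upper bound.}
We first show that for $j\ge1$, a block of $B_j$ with $n$ letters $a$
underlies a word of $T_j$ with at most $n^{1-1/j}$ paid letters. For $j=1$,
one letter is enough. For $j\ge2$ and a block with $m$ sub-blocks, the two
alternatives in $T_j$, induction and concavity give the bound
\[
\min\big(m^{1/(j-1)}n^{1-1/(j-1)},\ n/m\big)\le n^{1-1/j}.
\]
Here the first term is used if $m\le n^{1/j}$, and the second otherwise.

Let $\cI$ be within $\delta$ of $\cS_1$ and $\cS_2$. Then either $\cI$ is
within $\delta$ of the conjunction, or every $s\in X$ is within $\delta$ of
both $\cH_1$ and $\cH_2$. In the second case, no deadlock is reachable from
$s$. Choose an ultimately periodic path from $s$. All prefixes of its action
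word are prefixes of $B_h^*$. Since $|x-1|+|x-2|\ge1$, the action $b_h$ has
frequency at most $2\delta$ on this path. The mean weight of the path is
therefore at most $5\delta$.

If $b_h$ occurs infinitely often, apply the bound above to each block. By
concavity, we get a word in which paid letters have density at most
$(2\delta)^{1/h}$. Otherwise, the action word lies in
$B_h^*\cdots B_{j+1}^*B_j^\omega$ for some $j<h$. We then use the first
alternative for the unfinished blocks of levels above $j+1$, and stay in
$F_j^*$ forever at level $j+1$. Only finitely many letters are paid. In both
cases $\md(s,\cT)\le5\delta+(2\delta)^{1/h}$.

\smallskip\noindent\emph{Lower bound.}
For an integer $m\ge1$, put $w_0=a$ and $w_j=w_{j-1}^m b_j$. Then
$m^h\le|w_h|\le(h+1)m^h$. Let $\cI$ consist of the single path
$\#\,w_h^\omega$, with weight $1$ on $b_h$ and $0$ elsewhere. It is within
$m^{-h}$ of $\cS_1$ and $\cS_2$. By induction on $j\ge1$, every word of $T_j$
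over $w_j$ has at least $m^{j-1}$ paid letters. Hence
\[
\md(\cI,\cS_1\land\cS_2)\ge\frac{m^{h-1}}{|w_h|}\ge\frac1{(h+1)m}.
\]
Taking $m=\lceil\delta^{-1/h}\rceil$ completes the proof. \qed

\end{document}
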